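# The true cost of smoothed cross-validation

Claude

*Autonomous unpublished manuscript*

**Summary.** Fast bandwidth selectors are designed to be close to the bandwidth $h_0$ that minimizes mean integrated squared error. The risk of the resulting density estimator is a different matter, because the same data are used twice. This risk is expanded here for nonnegative kernels and sufficiently smooth univariate densities. For smoothed cross-validation with the usual second order presmoothing, its relative excess over the risk at $h_0$ has order $n^{-34/65}$, not $n^{-8/13}$, and is reduced by presmoothing of a larger order. Under mild integrability conditions, all selectors that estimate $h_0$ efficiently have the same relative excess, a multiple of $n^{-3/5}$ rather than of $n^{-1}$. The multiple is positive for normal scale mixtures and negative for some log-concave densities. Finally, the exact local asymptotic trade-off between accuracy for $h_0$ and risk is found among all selectors. It is attained by presmoothing one term of the cross-validation criterion only in part.

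## 1 Introduction

Much of the theory of bandwidth selection concerns how closely a selector $\hat h$ can approach $h_0$, the minimizer of mean integrated squared error (MISE). For least squares cross-validation the relative error has order $n^{-1/10}$ (Hall and Marron 1987). Hall, Marron and Park (1992) showed that presmoothing the pairwise differences of the data improves this to $n^{-4/13}$, and with higher order presmoothing to $n^{-1/2}$. Their method is called smoothed cross-validation, SCV. Other root $n$ selectors were given by Chiu (1991), Hall et al. (1991) and Jones et al. (1991). Fan and Marron (1992) found the smallest possible asymptotic variance.

The usual justification for this programme is that $\mathrm{MISE}(\hat h)/\mathrm{MISE}(h_0)-1$ behaves like twice the squared relative error of $\hat h$. But $\mathrm{MISE}(\hat h)$ is the risk of applying $\hat h$ to a fresh sample. The estimator actually computed has risk $E\{\mathrm{ISE}(\hat h)\}$, where ISE is integrated squared error. We ask what this risk is for SCV, and how the presmoothing should be done to make it small.

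The distinction between the two risks is not new. Grund et al. (1994) showed that they can rank selectors in opposite ways, and Chiu and Marron (1990) discussed the negative correlation between data-based bandwidths and the minimizer of ISE. Hall and Johnstone (1992) found how well that minimizer can be estimated, and improved on $h_0$ by a relative amount of order $n^{-1/5}$. At that order, however, all selectors converging to $h_0$ faster than $n^{-1/10}$ are tied with $h_0$; see also Jones and Kappenman (1992) and Mammen et al. (2011). This theory therefore cannot separate fast selectors, or guide the choice of a pilot bandwidth.

The nearest higher order results appear to be those of Hall and Kang (2001) and Imai and Nishiyama (2022), who give Edgeworth expansions for a plug-in density estimator at a single point. Covariances between estimator and selector, and effects of the pilot bandwidth, occur in the latter paper. Those expansions concern pointwise distributions rather than integrated risk.

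Here the tie is broken. The variance of a fast SCV bandwidth turns out to be negligible beside its covariance with the slope of ISE. This changes the best order of presmoothing, and it gives all efficient selectors a common cost, which is already reached by versions of SCV that are not root $n$ consistent. To lower that cost one must give up accuracy for $h_0$, and we determine exactly how much. The resulting frontier has the bound of Fan and Marron at one end and that of Hall and Johnstone at the other.

Section 2 introduces the selectors and explains the main ideas. The theorems are stated in Sect. 3. Section 4 derives a new data-based rule for presmoothing, and Sect. 5 contains the proofs.

## 2 Definitions and ideas

Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with density $f$. Put $K_h=K(\cdot/h)/h$ and
$$\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i),\qquad I(h)=\int(\hat f_h-f)^2,\qquad M(h)=E\,I(h).$$
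Let $h_0$ minimize $M$. Write $R(\psi)=\int\psi^2$, $R_j=R(f^{(j)})$ and $\mu=\int x^2K$.

A selector is any statistic $\hat h$ with values in $(0,\infty]$, where $\hat f_\infty=0$. Its *cost* and its *mean square error* are
$$\Delta(\hat h)=\frac{E\,I(\hat h)-M(h_0)}{M(h_0)},\qquad A(\hat h)=E\min[\{\log(\hat h/h_0)\}^2,1].$$
The cost can be negative. The conventional substitute for it is $2A(\hat h)$.

### 2.1 A family of SCV criteria

Let $H$ be a presmoothing kernel with bandwidth $g$, and let $K_0$ be the unit mass at zero. For $0\le\theta\le1$ and $\eta\in\{0,1\}$ put
$$W^{0}=(K_h*K_h-2K_h+K_0)*H_g,\qquad W^{\theta}=W^0+\theta\,K_h*K_h*(K_0-H_g),$$
$$\mathrm{SCV}(h)=\frac{R(K)}{nh}+\frac1{n(n-1)}\sum_{i\ne j}W^\theta(X_i-X_j)+\frac{\eta}{n}W^0(0).\tag{2.1}$$
The SCV bandwidth is the smallest minimizer of (2.1) over $(0,\infty]$, the value at $\infty$ being defined by continuity.

The criterion of Hall, Marron and Park has $\theta=\eta=0$ and $H=L*L$, where $L$ is the kernel of a pilot estimator. Taking $\eta=1$ restores the diagonal terms of the smoothed bootstrap. The parameter $\theta$ leaves a fraction of the term $K_h*K_h$ without presmoothing.

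### 2.2 Where the cost comes from

Write $\partial=h\,d/dh$, $v=R(K)/(nh_0)$ and $Z(\psi)=n^{-1}\sum_i\{\psi(X_i)-E\psi(X)\}$. The approximations in this subsection are made precise in Sect. 5.

The slope of ISE at $h_0$ is random. In fact $\partial I(h_0)\approx5v(\zeta+\chi)$, where
$$\zeta=2Z(f'')/(5\mu R_2h_0^2),$$
and $\chi$ is a degenerate $U$-statistic with variance asymptotic to
$$\tau_n^2=2R_0R(B_1)h_0/\{25R(K)^2\},\qquad B_1(x)=-\{x\,(K*K)(x)\}'.$$
Both $\zeta$ and $\chi$ have order $n^{-1/10}$. With $\delta=\log(\hat h/h_0)$, Taylor expansion suggests
$$\Delta(\hat h)\approx 4E\{\delta(\zeta+\chi)\}+2E\delta^2.\tag{2.2}$$
The conventional analysis keeps only the last term.

For an efficient selector, $\delta$ is close to
$$\xi=-2Z(f^{(4)})/(5R_2),\qquad\text{where}\quad nE\xi^2=V=4\operatorname{var}\{f^{(4)}(X)\}/(25R_2^2).$$
Here $V$ is the Fan–Marron bound. The first term of (2.2) is then close to $4E\xi\zeta=\lambda_n\Gamma$, where
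$$\lambda_n=\frac{16}{25\mu R_2^2\,nh_0^2}\asymp n^{-3/5},\qquad \Gamma=-\operatorname{cov}\{f''(X),f^{(4)}(X)\}.$$

A selector that follows $h_0$ as $f$ varies cannot choose its covariance with a linear statistic such as $\zeta$. It can choose its covariance with $\chi$. The smoothed bootstrap gives this covariance the harmful sign, and the parameter $\theta$ reverses it.

## 3 Main theorems

The following conditions are used.

(3.1) $K$ is a symmetric, absolutely continuous probability density, $K'$ has bounded variation, and $\int x^8|dK'(x)|<\infty$.

(3.2) $H$ is an even Schwartz function whose Fourier transform satisfies $m(t)=1-\beta t^s+O(t^{s+2})$ at zero, where $s\ge2$ is even and $\beta\neq0$.

(3.3) $f$ belongs to the Sobolev space $W^{k,2}(\mathbb R)$, where $k\ge5$. In statements involving $H$, $k\ge4+s/2$.

(3.4) $n^{-1/5+\varepsilon_0}\le g\le n^{-\varepsilon_0}$ for some $\varepsilon_0>0$ and all large $n$.

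The Gaussian, Epanechnikov and biweight kernels satisfy (3.1). Put $J=-H^{(6)}(0)$. If $H=L*L$ with $L$ symmetric, then $J=R(L''')>0$.

**Theorem 3.1** *Assume* (3.1)–(3.4), *and let $\hat h$ be the SCV bandwidth with $\theta=0$. Put*
$$b_n=\beta R_{2+s/2}\,g^s-\frac{\eta H^{(4)}(0)}{ng^5},\qquad b_n^*=g^s+\frac{\eta}{ng^5},\qquad d_n=g^2+\frac{h_0^2}{g^2}+n^{-1/10}.$$
*Then $A(\hat h)=O(b_n^{*2}+n^{-2}g^{-9}+n^{-1})$, and*
$$\Delta(\hat h)=\lambda_n\Big(\Gamma+\frac{R_0J}{ng^7}\Big)+\frac{2b_n^2}{25R_2^2}+o\Big\{n^{-3/5}\Big(1+\frac1{ng^7}\Big)\Big\}+O(b_n^{*2}d_n).\tag{3.5}$$

*Remark 3.1.* Let $s=2$, $\eta=0$ and $H=L*L$. The choice $g\asymp n^{-2/13}$ is best for estimating $h_0$, and gives $A(\hat h)=O(n^{-8/13})$. Its cost is positive and of exact order $n^{-34/65}$. The cost is smallest when $g\asymp n^{-8/55}$, and then has order $n^{-32/55}$.

*Remark 3.2.* Whether $H$ has the form $L*L$ does not affect the rate of convergence to $h_0$, but it can decide the sign of the cost. Let $\phi$ be the standard normal density, and replace $\phi*\phi$ by $H(x)=\{\phi(x-1)+\phi(x+1)\}/2$, which has the same variance. Then $J=-16\phi(1)<0$. With $\eta=0$ and $g\asymp n^{-2/13}$, the cost is negative and of order $n^{-34/65}$. Thus this selector eventually beats $h_0$ at every $f$ satisfying (3.3).

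*Remark 3.3.* Let $s=2$ and $H=L*L$ with $L\ge0$. Following Jones and Sheather (1991), take $\eta=1$ and choose $g\asymp n^{-1/7}$ so that $b_n=0$. Then
$$\Delta(\hat h)=\lambda_n\{\Gamma+\beta JR_0R_3/H^{(4)}(0)\}+o(n^{-3/5}).$$

*Remark 3.4.* If $s\ge4$, $\eta=0$ and $n^{-1/7}\ll g\ll n^{-3/(10s)}$, then $\Delta(\hat h)=\lambda_n\Gamma+o(n^{-3/5})$, whatever the pilot. In particular, the step from $s=4$ to $s=6$, which is needed for root $n$ convergence, leaves this leading term unchanged.

The next result shows that the same term appears for efficient selectors of any construction.

**Theorem 3.2** *Assume* (3.1) *and* (3.3). *Let $\hat h$ be any selector with values in $[n^{-1/2},n^{-1/8}]$ such that*
$$E\{\log(\hat h/h_0)-\alpha_n-\xi\}^2=o(n^{-1})$$
*for some constants $\alpha_n=o(n^{-3/10})$. Then $\Delta(\hat h)=\lambda_n\Gamma+o(n^{-3/5})$.*

*Remark 3.5.* The range and moment conditions only control rare events. If merely $\log(\hat h/h_0)=\xi+o_p(n^{-1/2})$, then $\{I(\hat h)-I(h_0)\}/M(h_0)=4\xi(\zeta+\chi)+o_p(n^{-3/5})$. The leading variable does not depend on the selector, and has mean $\lambda_n\Gamma$.

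**Theorem 3.3** *Under* (3.3),
$$\Gamma=\int f\,(f''')^2-\tfrac12\int(f'')^3-R_1R_2.\tag{3.6}$$
*This is positive for every normal scale mixture satisfying* (3.3). *It is negative for the log-concave density obtained by convolving the gamma density $\frac12x^2e^{-x}$, $x>0$, with $\phi_\varepsilon$, when $\varepsilon$ is small.*

Our last theorem identifies the smallest cost compatible with a given accuracy. Fix $f$. Let $\mathcal F_n$ be the set of densities within $W^{k,2}$ distance $c_n$ of $f$, where $c_n\to0$ and $n^{1/2}c_n\to\infty$. For any sequence $\theta=\theta_n\in[0,1]$, put
$$\rho_n^2=V/n+\theta^2\tau_n^2,\qquad \Delta_n^*=\lambda_n\Gamma-2\theta(2-\theta)\tau_n^2.$$
These two quantities are evaluated at $f$, while $A$ and $\Delta$ are evaluated at the density generating the data.

**Theorem 3.4** *Assume* (3.1) *and* (3.3).

(i) *Suppose* (3.2) *holds with $s\ge6$, and that $\eta=0$, $ng^9\to\infty$ and $ng^{2s}\to0$. Then the SCV bandwidth with parameter $\theta$ satisfies, uniformly over $\mathcal F_n$,*
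$$A(\hat h)=\{1+o(1)\}\rho_n^2,\qquad\Delta(\hat h)=\Delta_n^*+o(\tau_n\rho_n).$$

(ii) *Every selector with $\sup_{\mathcal F_n}A(\hat h)\le\{1+o(1)\}\rho_n^2$ satisfies*
$$\sup_{\mathcal F_n}\Delta(\hat h)\ge\Delta_n^*-o(\tau_n\rho_n).$$
*When $\theta=1$, this holds without any condition on $A(\hat h)$.*

*Remark 3.6.* At $\theta=0$, part (ii) says that no selector attaining the Fan–Marron bound locally uniformly can avoid the cost $\lambda_n\Gamma$. At $\theta=1$ we have $\Delta_n^*\sim-2\tau_n^2$. That end point is in substance the result of Hall and Johnstone (1992), and is not claimed as new. In between, when $n^{-1/2}\ll\rho_n\ll n^{-1/10}$, the best cost is asymptotic to $-4\tau_n\rho_n$. So along the frontier, faster convergence to $h_0$ means larger risk.

We close this section with the constants for $f=K=\phi$:
$$\lambda_n\Gamma\approx1.70\,n^{-3/5},\qquad 2V/n\approx3.38\,n^{-1},\qquad2\tau_n^2\approx0.090\,n^{-1/5}.$$
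At $n=1000$ the first is 2.7%, against 0.34% for its conventional substitute. It also exceeds the third for $n$ up to about 1500. These figures compare leading terms only. Taking $\theta\asymp n^{-2/5}$ in Theorem 3.4 shows that, to match $h_0$ in risk near the normal density, a selector needs about 3.4 times the efficient mean square error.

## 4 Data based presmoothing

Let $\theta=\eta=0$ and $J>0$. The sum of the two leading terms of (3.5) that involve $g$ is minimized by
$$g_1=\left\{\frac{28R_0J}{s\beta^2\mu R_{2+s/2}^2\,n^2h_0^2}\right\}^{1/(2s+7)}.$$
Unlike the best pilot bandwidth for estimating $h_0$, this depends on $K$.

As in Hall, Marron and Park (1992), the unknown quantities may be taken from a normal reference density with estimated scale $\hat\sigma$. For $K=L=\phi$ this gives
$$\hat g=\hat\sigma\{(112/15)(3/4)^{2/5}\}^{1/11}n^{-8/55}\approx1.188\,\hat\sigma\,n^{-8/55},\tag{4.1}$$
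in place of their $0.9266\,\hat\sigma n^{-2/13}$. Since the cost arises from reusing the data, the effect of estimating the scale has to be checked.

**Theorem 4.1** *Let $\hat\sigma>0$ be a statistic such that $E\hat\sigma^{-2}$ grows at most polynomially in $n$. Suppose that for some $\sigma>0$ and every $p\ge1$,*
$$E\min(|\hat\sigma/\sigma-1|^p,1)=O(n^{-p/2}).$$
*Then Theorem 3.1 remains true when the criterion is computed with $g\hat\sigma/\sigma$ in place of $g$.*

The sample standard deviation qualifies when $X$ has moments of all orders. For every such density satisfying (3.3), rule (4.1) therefore lowers the cost from order $n^{-34/65}$ to order $n^{-32/55}$. At normal densities it also attains the best constant available by choice of $g$.

## 5 Proofs

### 5.1 Preparatory lemmas

In this subsection the density may vary with $n$, provided it converges in $W^{k,2}$ to a fixed density. All functionals are evaluated at the current density. The estimates are therefore uniform over $\mathcal F_n$. Let $\tilde f$ be the Fourier transform of $f$. By (3.3), $\int(1+t^4)|\tilde f|$ is bounded, and $\tilde f$ converges in this weighted $L^1$ norm.

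Write $Y=O_*(a_n)$ if $(E|Y|^p)^{1/p}=O(a_n)$ for every $p\ge1$, and define $o_*$ similarly. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. If $Y=O_*(n^{-c})$ with $c>0$, then $|Y|\le n^{-c/2}$ is overwhelming.

For a real even multiplier $w$, put $T(w)=(2\pi)^{-1}\int w|\tilde f|^2$. Put $S(w)=Z(\psi)$, where $\psi$ has transform $w\tilde f$. If $w$ is the transform of a bounded function $W\in L^2$, put
$$Q(w)=\frac1{n(n-1)}\sum_{i\ne j}\overline W(X_i,X_j),$$
$$\overline W(x,y)=W(x-y)-W*f(x)-W*f(y)+T(w).$$
The average of $W(X_i-X_j)$ over $i\ne j$ is then $T(w)+2S(w)+Q(w)$. Both $S$ and $Q$ have mean zero, and $Q$ is uncorrelated with every $Z(\psi)$.

**Lemma 5.1** *Assume* (3.3), *and let $\gamma$ be the density of $X_1-X_2$. Then*
$$S(w)=O_*\Big(n^{-1/2}\int|w\tilde f|\Big),\qquad Q(w)=O_*(n^{-1}\|W\|_2+n^{-3/2}\|W\|_\infty),\tag{5.1}$$
$$\binom n2E\{Q(w_1)Q(w_2)\}=\int W_1W_2\gamma+O\Big(\int|w_1\tilde f|\int|w_2\tilde f|\Big),\tag{5.2}$$
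$$\int W_1W_2\gamma=(2\pi)^{-2}\iint w_1(t)w_2(t+y)|\tilde f(y)|^2\,dt\,dy.\tag{5.3}$$

*Proof of Lemma 5.1.* We use two consequences of the Rosenthal and Burkholder inequalities (Hall and Heyde 1980, Chap. 2), valid for $p\ge2$. A sum of at most $n$ independent centred variables, bounded by $b$ and with variances at most $a^2$, has $L^p$ norm at most $C_p(n^{1/2}a+b)$. A sum of martingale differences $Y_j$ has $L^p$ norm at most $C_p\{\sum_j(E|Y_j|^p)^{2/p}\}^{1/2}$.

The first gives the bound for $S$. For $Q$, apply it conditionally on $X_j$ to $Y_j=\sum_{i<j}\overline W(X_i,X_j)$, with $a=2\|f\|_\infty^{1/2}\|W\|_2$ and $b=4\|W\|_\infty$. Then apply the second.

The left side of (5.2) equals
$$E\overline W_1\overline W_2=\int W_1W_2\gamma-2\int(W_1*f)(W_2*f)f+T(w_1)T(w_2),$$
which proves (5.2). Formula (5.3) is Parseval's identity. ∎

Let $\kappa$ be the transform of $K$, and write $\kappa_h(t)=\kappa(ht)$, $m_g(t)=m(gt)$ and $\bar h=\min(h,1)$. By (3.1), $\kappa$ has four bounded derivatives and $t\kappa'(t)$ is bounded. Call $(j,h)$ *admissible* if $0\le j\le1$ and $h>0$, or if $0\le j\le3$ and $h\le1$. Taylor's theorem gives, for admissible pairs,
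$$|\partial^j(1-\kappa_h)|+|\partial^j(1-\kappa_h^2)|\le C\bar h^2(1+t^4),\qquad|\partial^j(1-\kappa_h)^2|\le C\bar h^4(1+t^4).\tag{5.4}$$
It also gives, with $x=ht$ and $j\le2$,
$$\partial^j(1-\kappa_h)^2=x^4[4^{j-1}\mu^2+O\{\min(x^2,1)\}],\tag{5.5}$$
$$\partial(\kappa_h^{\,i})=-x^2[i\mu+O\{\min(x^2,1)\}],\qquad i=1,2.\tag{5.6}$$

Next put $B_0=K*K$ and $B_{j+1}=-(xB_j)'$. Then $\partial^j(\kappa_h^2)$ is the transform of $h^{-1}B_j(\cdot/h)$. By (3.1), $B_0'''=K'*dK'$ is $O\{(1+|x|)^{-8}\}$. Hence $B_0,\dots,B_3$ are bounded and square integrable. Third derivatives are understood almost everywhere.

**Lemma 5.2** *Assume* (3.1) *and* (3.3). *For large $n$, $M(h)\asymp(nh)^{-1}+\bar h^4$ uniformly in $h>0$, and $v=\mu^2R_2h_0^4\{1+O(h_0)\}$. Uniformly for $|u|\le1$,*
$$\partial^jM(h_0e^u)=v\{(-1)^je^{-u}+4^{j-1}e^{4u}+O(h_0)\},\qquad j=0,1,2,\tag{5.7}$$
*and $\partial^3M(h_0e^u)=O(v)$. For $|u|\ge1$, $M(h_0e^u)\ge5v/2$.*

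*Proof of Lemma 5.2.* We have
$$M(h)=R(K)/(nh)+T\{(1-\kappa_h)^2\}-n^{-1}T(\kappa_h^2).\tag{5.8}$$
Since $1-\kappa(x)\asymp\min(x^2,1)$, the middle term is of exact order $\bar h^4$. By (5.5), for $j\le2$ its $j$th derivative is $4^{j-1}\mu^2R_2h^4+O(h^6)$. By (5.4), its third derivative is $O(h^4)$ for $h\le1$. The last term of (5.8) and its admissible derivatives are $O(n^{-1})$.

This proves the first claim, and so $h_0\asymp n^{-1/5}$. The equation $\partial M(h_0)=0$ gives the formula for $v$, and (5.7) follows. For the final claim, use the first term of (5.8) when $u\le-1$ and the second when $u\ge1$. ∎

Put $D=I-M$ and $\chi=Q(\partial\kappa_h^2)/(5v)$, evaluated at $h=h_0$. Here and below $\partial\kappa_h^2$ means $\partial(\kappa_h^2)$.

**Lemma 5.3** *Assume* (3.1) *and* (3.3).

(i) $\sup_{n^{-2}\le h\le n}|D(h)|/M(h)=O_*(n^{-1/10}\log n)$.

(ii) *There is $Y_1=O_*(n^{-1/10})$ such that, for all $|u|\le1$,*
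$$|I(h_0e^u)-I(h_0)-u\,\partial D(h_0)-\tfrac12u^2\partial^2M(h_0)|\le Cvu^2(|u|+Y_1).\tag{5.9}$$

(iii) *We have $\partial D(h_0)=5v\{\zeta_1+(1-n^{-1})\chi\}$, where $\zeta_1$ has the form $Z(\psi)$ and $\zeta_1=\zeta+o_*(n^{-1/10})$. Also $\zeta,\chi=O_*(n^{-1/10})$ and $E\chi^2\sim\tau_n^2$.*

(iv) *Fix $0<\varepsilon\le1/10$ and constants $\ell_n\to0$. On an overwhelming event, for every $h\in(0,\infty]$, moving $\log(h/h_0)$ to the nearest point of $[-\varepsilon-\ell_n,\varepsilon-\ell_n]$ does not increase $I(h)$.*

*Proof of Lemma 5.3.* Expanding the square in $I$ gives
$$D=2S(\kappa_h^2-\kappa_h)-2n^{-1}S(\kappa_h^2)+(1-n^{-1})Q(\kappa_h^2).$$
By Lemma 5.2,
$$\bar h^2+(nh)^{-1/2}\le CM(h)^{1/2}\le Cn^{2/5}M(h).\tag{5.10}$$
So (5.1) and (5.4) give, uniformly over admissible pairs,
$$\partial^jD(h)=O_*(n^{-1/2}\bar h^2+n^{-3/2}+n^{-1}h^{-1/2}+n^{-3/2}h^{-1})=O_*\{n^{-1/10}M(h)\}.$$
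On an interval of unit length, an absolutely continuous function satisfies
$$\sup|F|\le\int(|F|+|F'|).\tag{5.11}$$
Apply this in the variable $\log h$, together with Minkowski's inequality. The range in (i) is covered by $O(\log n)$ unit intervals, on each of which $M$ varies by a bounded factor. This proves (i). It also shows that
$$Y_1=v^{-1}\sup_{|u|\le1}(|\partial D|+|\partial^2D|)(h_0e^u)=O_*(n^{-1/10}),$$
and (ii) follows by Taylor's theorem.

By (5.1), (5.6) and dominated convergence, the linear part of $\partial D(h_0)$ is $2\mu h_0^2Z(f'')+o_*(h_0^2n^{-1/2})$. By (5.2),
$$\binom n2E(5v\chi)^2=h_0^{-1}\int B_1(x)^2\gamma(h_0x)\,dx+O(h_0^4)\sim R_0R(B_1)/h_0.$$
These facts and (5.1) give (iii).

For $h\le n^{-2}$, nonnegativity of $K$ gives $I(h)\ge nR(K)-2\|f\|_\infty$. For $h\ge n$, the bound $R(\hat f_h)\le R(K)/h$ gives $I(h)\ge R_0/2$. Hence on an overwhelming event $I(h_0e^u)\ge2v$ for all $|u|\ge1$, and $I(h_0e^u)<2v$ for $|u|\le1/5$. We may also require that $\partial I(h_0e^u)=v\{e^{4u}-e^{-u}+o(1)\}$ for $|u|\le1$. This derivative has the sign of $u$ when $\varepsilon/2\le|u|\le1$, and (iv) follows. ∎

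Now consider the criterion. Put
$$G(h)=\mathrm{SCV}(h)-M(h)-\theta\{T(1-m_g)+2S(1-m_g)\}-R_0/n.$$
The last two terms do not depend on $h$, so the SCV bandwidth minimizes $M+G$. By (2.1) and (5.8),
$$\begin{aligned}G={}&-T\{(1-\kappa_h)^2(1-m_g)\}+\frac{\eta}{2\pi n}\int(1-\kappa_h)^2m_g-n^{-1}T(1-\kappa_h^2)\\&+2S\{(1-\kappa_h)^2m_g\}+Q\{(1-\kappa_h)^2m_g\}\\&-\theta\,(T+2S)\{(1-\kappa_h^2)(1-m_g)\}+\theta\,Q\{\kappa_h^2(1-m_g)\}.\end{aligned}\tag{5.12}$$

**Lemma 5.4** *Assume* (3.1)–(3.4), *and that either $\theta=0$ or $g^s=O(n^{-1/2})$. Put*
$$r=b_n^*+n^{-1/2}+n^{-1}g^{-9/2}+\theta n^{-1/10},\qquad\delta_1=-\partial G(h_0)/\partial^2M(h_0).$$
*Then $\delta_1=O_*(r)$. The SCV bandwidth satisfies $A(\hat h)=E\delta_1^2+O(r^3)$ and*
$$EI(\hat h)-M(h_0)=E\{\delta_1\partial D(h_0)\}+\tfrac12\partial^2M(h_0)E\delta_1^2+O\{vr^2(r+n^{-1/10})\}.\tag{5.13}$$

*Proof of Lemma 5.4.* Apply $\partial^j$ to (5.12), for admissible $(j,h)$, and use (5.1) and (5.4).

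Since $|1-m_g|\le C|gt|^s$, the first line is $O(\bar h^4b_n^*+\bar h^2/n)$.

In the second line the multiplier has $L^2$ norm $O(\bar h^4g^{-9/2})$ and $L^1$ norm $O(\bar h^4g^{-5})$. As $ng\ge1$, that line is $O_*\{\bar h^4(n^{-1/2}+n^{-1}g^{-9/2})\}$.

Convolution with $H_g$ is bounded on $L^2$ and $L^\infty$, uniformly in $g$. The third line is therefore $\theta\,O_*(n^{-1/2}\bar h^2+n^{-1}h^{-1/2}+n^{-3/2}h^{-1})$.

With (5.10), these bounds give
$$\partial^jG(h)=O_*\{rM(h)\}.\tag{5.14}$$
By (5.11),
$$\sup_{n^{-2}\le h\le n}\frac{|G|}{M}=O_*(r\log n),\qquad Y_2=v^{-1}\sup_{|u|\le1}(|\partial G|+|\partial^2G|)(h_0e^u)=O_*(r).\tag{5.15}$$
By (3.4), $r$ is bounded by a negative power of $n$.

We next locate $\hat h$. Every term of $W^\theta$ containing $H_g$ is bounded by $C/g$, and the remaining term is nonnegative. Thus $\mathrm{SCV}(h)\ge R(K)/(nh)-C/g$, while $\mathrm{SCV}(\infty)\le C/g$. So for every sample
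$$\hat h\ge cg/n,\qquad I(\hat h)\le C(1+n/g).\tag{5.16}$$
In particular $\hat h\ge n^{-2}$ for large $n$. For $h\ge n$ we have $\mathrm{SCV}(h)=\mathrm{SCV}(n)+O(n^{-1})$, and $M(n)$ is bounded away from zero. Hence (5.15) and Lemma 5.2 show that, on an overwhelming event, $\delta=\log(\hat h/h_0)$ lies in $(-1,1)$.

On that event $\partial M(\hat h)+\partial G(\hat h)=0$. Since $\partial^2M\ge cv$ for $|u|\le1$, we get $|\delta|\le CY_2$. A further Taylor expansion gives $|\delta-\delta_1|\le CY_2^2$. Substitute this in (5.9) and in the definition of $A$, and take expectations. The complementary event contributes $O(n^{-q})$ for every $q$, by (5.16) and the Cauchy–Schwarz inequality. ∎

### 5.2 Proof of Theorem 3.1

The bound on $A$ is contained in Lemma 5.4. Write $h=h_0$ and $w=m_g\,\partial(1-\kappa_h)^2$. By (5.5), (3.2) and (3.3), the derivative of the first line of (5.12) is
$$-\mu^2h^4\{b_n+O(b_n^*d_n+n^{-3/5})\}.$$
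By (5.1) and dominated convergence, $S(w)=\mu^2h^4\{Z(f^{(4)})+o_*(n^{-1/2})\}$. Therefore
$$\delta_1=\frac{b_n+O(b_n^*d_n+n^{-3/5})}{5R_2}+\xi_1-\frac{Q(w)}{\partial^2M(h)}.\tag{5.17}$$
The first term here is nonrandom, and $\xi_1=\xi+o_*(n^{-1/2})$ has the form $Z(\psi)$.

Divide (5.13) by $M(h)=\frac54v\{1+O(h)\}$. The variance of $\delta_1$ is $O(n^{-1}+n^{-2}g^{-9})$. Since $h/g\to0$, this is absorbed by the $o$ term of (3.5). The term in $E\delta_1^2$ thus contributes $2b_n^2/(25R_2^2)$, up to the errors allowed in (3.5). The remainder in (5.13) is also within those errors, because $r+n^{-1/10}=O(d_n)$.

It remains to find $E\{\delta_1\partial D(h)\}/M(h)$. The nonrandom part of (5.17) contributes nothing. By Lemma 5.3(iii), the linear part contributes $\lambda_n\Gamma+o(n^{-3/5})$.

For the degenerate part, use (5.2) and (5.3) with $w_1=w$, $w_2=\partial\kappa_h^2$ and $t=x/g$. By (5.5) and (5.6),
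$$(g/h)^4w_1(x/g)\to\mu^2x^4m(x),\qquad(g/h)^2w_2(x/g+y)\to-2\mu x^2.$$
The left sides are bounded by $Cx^4|m(x)|$ and $C(x^2+y^2)$ respectively. The remainder in (5.2) is $O(h^6)$, and $(2\pi)^{-1}\int x^6m=J$. Dominated convergence now gives
$$E\{Q(w_1)Q(w_2)\}=-4\mu^3h^6n^{-2}g^{-7}\{R_0J+o(1)\}.$$
This is to be multiplied by
$$-\frac{1-n^{-1}}{M(h)\,\partial^2M(h)}\sim-\frac4{25\mu^4R_2^2h^8}.$$
The product is $\lambda_n\{R_0J+o(1)\}/(ng^7)$, which completes the proof. ∎

### 5.3 Proof of Theorem 3.2

Put $\delta=\log(\hat h/h_0)$. Then $E\delta^2=o(n^{-3/5})$ and $P(|\delta|>1)=O(n^{-1})$. Let $\Omega$ be the overwhelming event on which $Y_1\le1$ and $I\le2M$ throughout $[n^{-2},n]$. Its complement may be ignored, since $I(\hat h)+I(h_0)\le Cn^{1/2}$.

On $\Omega\cap\{|\delta|\le1\}$, (5.9) gives
$$I(\hat h)-I(h_0)=\delta\,\partial D(h_0)+O(v\delta^2).\tag{5.18}$$
On $\Omega\cap\{|\delta|>1\}$ the left side is $O(n^{-1/2})$, by the restriction on the range of $\hat h$. It therefore contributes $O(n^{-3/2})$ to the mean. By Hölder's inequality, the contribution of $\delta\,\partial D(h_0)$ from that event is $O(n^{-3/10}\cdot vn^{-1/10}\cdot n^{-1/4})$. Both are $o(vn^{-3/5})$.

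Since $E\,\partial D(h_0)=0$, the constant $\alpha_n$ drops out, and
$$EI(\hat h)-M(h_0)=E\{\xi\,\partial D(h_0)\}+o(vn^{-3/5}).$$
The theorem follows from Lemma 5.3(iii). Remark 3.5 follows from (5.18) and the same lemma. ∎

### 5.4 Proof of Theorem 3.3

Integration by parts gives $Ef''(X)=-R_1$, $Ef^{(4)}(X)=R_2$ and
$$\int ff''f^{(4)}=-\int f(f''')^2+\tfrac12\int(f'')^3.$$
This proves (3.6).

For a normal scale mixture, centred at zero, $\tilde f(t)=Ee^{-Ut^2/2}>0$ for a positive random variable $U$. By Fourier inversion,
$$\Gamma=(2\pi)^{-2}\iint t^2y^4\tilde f(t)\tilde f(y)\operatorname{cov}(\cos tX,\cos yX)\,dt\,dy.$$
For $ty\ne0$,
$$E(\cos tX\cos yX)=E\{e^{-U(t^2+y^2)/2}\cosh(Uty)\}>E(e^{-Ut^2/2}e^{-Uy^2/2})\ge\tilde f(t)\tilde f(y).$$
The last step holds because both factors decrease in $U$. Hence $\Gamma>0$.

Now let $f_0$ be the gamma density and $f_\varepsilon=f_0*\phi_\varepsilon$, which is log-concave as a convolution of log-concave densities. For $x>0$,
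$$f_0''=(1-2x+x^2/2)e^{-x},\qquad f_0'''=(-3+3x-x^2/2)e^{-x}.$$
Let $F$ be the latter function, extended by zero. Since $f_0''$ has a unit jump at zero, $f_\varepsilon'''=\phi_\varepsilon+F*\phi_\varepsilon$. Also $f_\varepsilon(x)\le(x^2+\varepsilon^2)/2$, so $\int f_\varepsilon\phi_\varepsilon^2=O(\varepsilon)$. Thus $\int f_\varepsilon(f_\varepsilon''')^2\to\int f_0F^2$.

The other terms of (3.6) converge because $f_0',f_0''\in L^2\cap L^3$. Direct integration gives
$$\int f_0F^2=\frac{13}{243},\qquad\int(f_0'')^3=\frac{22}{243},\qquad R(f_0')=\frac1{16},\qquad R(f_0'')=\frac3{16}.$$
So $\Gamma\to2/243-3/256<0$ as $\varepsilon\to0$. ∎

### 5.5 Proof of Theorem 3.4

First note that $V>0$. Indeed $f^{(4)}$ is continuous and tends to zero at the left end of the support of $f$, whether that end is finite or not, whereas $Ef^{(4)}(X)=R_2>0$. Hence
$$\rho_n\asymp n^{-1/2}+\theta\tau_n=O(\tau_n).$$
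Evaluating $\rho_n^2$ and $\Delta_n^*$ at another member of $\mathcal F_n$ changes them by $o(\rho_n^2)$ and $o(\tau_n\rho_n)$ respectively.

*Part* (i). Lemma 5.4 applies, with $r=O(\rho_n)$. By (5.17) and the conditions on $g$, the first two lines of (5.12) contribute $\xi+o_*(n^{-1/2})$ to $\delta_1$.

In the third line, the $T$ term contributes $O(\theta g^sh_0^{-2})=o(\theta\tau_n)$. The $S$ term contributes $o_*(\theta\tau_n)$, since $m_g\to1$ boundedly. The $Q$ term contributes $-\theta\chi\{1+o(1)\}$, together with
$$\theta\,Q(m_g\partial\kappa_h^2)/\partial^2M(h_0)=O_*(\theta h_0^{-2}n^{-1}g^{-5/2})=o_*(\theta\tau_n).$$

Thus $\delta_1=\xi-\theta\chi+o_*(\rho_n)$, which gives the claim about $A$. By (5.13) and Lemma 5.3(iii),
$$\begin{aligned}\Delta(\hat h)&=4E\{(\xi-\theta\chi)(\zeta+\chi)\}+2\rho_n^2+o(\tau_n\rho_n)\\&=\lambda_n\Gamma-4\theta\tau_n^2+2\theta^2\tau_n^2+o(\tau_n\rho_n).\end{aligned}$$

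*Part* (ii). We use the integration by parts that underlies the van Trees inequality; see Gill and Levit (1995). Fix a small $\varepsilon>0$. Below, $C$ and the constants in $O$ terms involving $\varepsilon$ do not depend on $\varepsilon$, and $n$ is large depending on $\varepsilon$.

Let $\psi$ and $\omega$ be the functions $-2f^{(4)}/(5R_2)$ and $f''$, centred under $f$. Put $N=2/(5\mu R_2h_0^2)$, evaluated at $f$. Then
$$V=\int\psi^2f,\qquad\lambda_n\Gamma=4Nn^{-1}\int\psi\omega f,\qquad Nn^{-1/2}\asymp\tau_n.$$
Choose centred orthonormal functions $e_1,\dots,e_d$ in $L^2(f)$, with $d\le2$, whose span is within $\varepsilon$ of both $\psi$ and $\omega$. Each may be taken to be a constant plus a smooth function of compact support. Let $\psi_i$ and $\omega_i$ be the coefficients of $\psi$ and $\omega$.

Put
$$f_a=f\Big(1+n^{-1/2}\sum a_ie_i\Big),\qquad|a_i|\le1/\varepsilon.$$
These densities belong to $\mathcal F_n$. Give $a$ the prior density $\Pi(a)=\prod_i\varepsilon\cos^2(\pi\varepsilon a_i/2)$, whose Fisher information in each coordinate is $\pi^2\varepsilon^2$. Let $\bar E$ denote expectation over both $a$ and the data. The scores
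$$U_i=\frac{d}{da_i}\sum_j\log f_a(X_j)$$
have the form $Z(\cdot)$ under $f_a$, and equal $n^{1/2}Z(e_i)+o_*(1)$.

Let $\ell(a)=\log\{h_0(f_a)/h_0(f)\}$. By (5.5) and (5.8), replacing $f$ by $f_a$ changes $\partial M$ at $h_0(f)$ by
$$2\mu^2h_0^4n^{-1/2}\Big\{\sum a_i\int f^{(4)}e_if+o(1)\Big\}.$$
So by (5.7), uniformly in $a$,
$$\ell(a)=\ell_0(a)+o(n^{-1/2}),\qquad\ell_0(a)=n^{-1/2}\sum a_i\psi_i.$$

Given a selector, let $\hat u$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $\log\{\hat h/h_0(f)\}$. With $\zeta$ and $\chi$ computed under $f_a$, put
$$\delta=\hat u-\ell(a),\qquad x=(\bar E\delta^2)^{1/2},\qquad y=-\bar E(\delta\chi)/\tau_n.$$
Then $|\delta|\le2\varepsilon$ and $x^2\le\sup_{\mathcal F_n}A(\hat h)$. Apply parts (iv), (ii) and (iii) of Lemma 5.3 under $f_a$. Off the overwhelming event, use $I(\hat h)-I(h_0)\ge-I(h_0)\ge-Cn^{1/5}$. Averaging over $a$ gives
$$\sup_{\mathcal F_n}\Delta(\hat h)\ge4\bar E(\delta\zeta)-4\tau_ny+(2-C\varepsilon)x^2-\varepsilon\tau_nx-n^{-2}.\tag{5.19}$$

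Since $\Pi$ vanishes on the boundary of its support, integration by parts in $a_i$ gives
$$\bar E\Big[\{\hat u-\ell_0(a)\}\Big(U_i+\frac{d\log\Pi}{da_i}\Big)\Big]=n^{-1/2}\psi_i.$$
By the Cauchy–Schwarz inequality,
$$|\bar E(\delta U_i)-n^{-1/2}\psi_i|\le\pi\varepsilon x+o(n^{-1/2}).\tag{5.20}$$
The Gram matrix of $U_1,\dots,U_d,\chi/\tau_n$ under $\bar E$ tends to the identity. Bessel's inequality and (5.20) therefore yield
$$x^2\ge V/n+y^2-C\varepsilon(x^2+n^{-1}).$$
As $V>0$, for small $\varepsilon$ this implies
$$n^{-1}\le Cx^2,\qquad V/n+y^2\le(1+C\varepsilon)x^2.\tag{5.21}$$

In mean square, $\zeta$ is within $C\varepsilon\tau_n$ of $Nn^{-1/2}\sum\omega_iU_i$. Also $|\sum\psi_i\omega_i-\int\psi\omega f|\le\varepsilon^2$. Hence (5.20) and (5.21) give $4\bar E(\delta\zeta)=\lambda_n\Gamma+O(\varepsilon\tau_nx)$, and (5.19) becomes
$$\sup_{\mathcal F_n}\Delta(\hat h)\ge\lambda_n\Gamma-4\tau_ny+(2-C\varepsilon)x^2-C\varepsilon\tau_nx.\tag{5.22}$$

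Suppose that $x^2\le\{1+o(1)\}\rho_n^2$. By (5.21), $y\le\theta\tau_n+C\varepsilon^{1/2}\rho_n$, and the right side of (5.22) is at least
$$\lambda_n\Gamma-4\tau_ny+2y^2-C\varepsilon\tau_n\rho_n.$$
The function $2y^2-4\tau_ny$ decreases for $y\le\tau_n$, and has slope at least $-4\tau_n$ for $y\ge0$. Therefore
$$\sup_{\mathcal F_n}\Delta(\hat h)\ge\Delta_n^*-C\varepsilon^{1/2}\tau_n\rho_n.$$
Since $\varepsilon$ is arbitrary, this is the required bound.

Without any condition on $x$, (5.21) still gives $y\le(1+C\varepsilon)x$. Minimizing (5.22) over $x$ then gives the lower bound $\lambda_n\Gamma-(2+C\varepsilon)\tau_n^2$. This proves the claim for $\theta=1$. ∎

### 5.6 Proof of Theorem 4.1

Let $G(h,z)$ be (5.12) with $\theta=0$ and with $ge^z$ in place of $g$. Differentiating $i$ times in $z$, for $i=1,2$, replaces $m$ by $m_i=(t\,d/dt)^im$ and $1-m$ by $-m_i$, and removes the term that is free of $g$. Each $m_i$ is a Schwartz function that is $O(|t|^s)$. So (5.14) holds for these derivatives too, uniformly in $|z|\le1$.

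Applying (5.11) in $z$ shows that (5.15) remains true with a further supremum over $|z|\le1$. It also gives
$$\sup_{|z|\le1}\Big|\frac d{dz}\partial G(h_0,z)\Big|=O_*(vr).$$

Put $\hat z=\log(\hat\sigma/\sigma)$. The event $|\hat z|\le1$ is overwhelming, and on it $\hat z=O_*(n^{-1/2})$. Replacing $z=0$ by $\hat z$ therefore changes $\delta_1$ by $O_*(n^{-1/2}r)=O_*(r^2)$, an error already allowed in the proof of Lemma 5.4. By (5.16) and the condition on $E\hat\sigma^{-2}$, the mean of $I(\hat h)^2$ grows at most polynomially, so exceptional events remain negligible. Thus Lemma 5.4 holds with the original $\delta_1$, and Sect. 5.2 applies unchanged.

Finally, let $\hat\sigma$ be the sample standard deviation, and suppose $X$ has all moments and variance $\sigma^2$. Rosenthal's inequality gives $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma=O_*(n^{-1/2})$. Also $n\hat\sigma^2$ is at least the centred sum of squares of $X_1,\dots,X_5$. Since $f$ is bounded, that sum is below $t$ with probability $O(t^2)$. Hence $E\hat\sigma^{-2}=O(n)$, which verifies the claim made after the theorem. ∎
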